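# Efficient Estimation of Causal Effects by Observing a Few Variables at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data fusion, each source reveals a subset of the variables, and a budget is divided among the sources to estimate a target parameter. We ask how large these subsets need to be. Given a causal graph and a price per measurement, we compare the best design that observes at most $m$ variables per unit with the best unrestricted design. For every graph, we show that a fractional covering number determines the worst-case variance ratio up to a factor $2\ln(3m)$. Whereas identification depends on in-degree, efficiency depends on the treewidth $w$. Sources of size $O(w/\epsilon)$ are within a factor $1+\epsilon$ of optimal for every model and target, however many variables there are. When all variables are ancestors of the outcome, size $\Omega(w)$ is necessary for any constant factor. Over graphs of treewidth $w$, the ratio is bounded if and only if $m\ge 2w$, and over chains with memory $w$ its supremum is exactly $m/(m-2w+1)$.

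## 1 Introduction

Methods for allocating a data collection budget start from a list of available sources. Yet somebody has to draw up that list. A survey can put only so many questions to one respondent, a blood sample supports only so many assays, and a panel member will attend only so many visits. In each case almost any variable can be measured, but few can be measured on the same unit.

Gupta, Lipton, and Childers [12] introduced *online moment selection* (OMS), in which an agent learns how to divide a budget among a given collection $\psi$ of subsets of the variables. Their policies asymptotically match an oracle that knows the best allocation over $\psi$. This leaves open how good that oracle is. *How many variables must be observed together before larger sources stop being worth their price?*

The obvious guess is one variable and its parents. These *families* identify the joint distribution, and one sample of each is at least as informative as one complete record. However, complete records need not be the strongest competitor. A source of moderate size can capture the accumulated effect of many mechanisms without paying for the variables in between.

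In this paper, we study the *price of small sources*: the largest factor by which the oracle variance can grow when sources are limited to $m$ variables. We first show that it is determined, up to a factor logarithmic in $m$, by a covering problem on the graph (Section 4.1). We then show that treewidth governs the required source size (Section 4.2), and we compute the exact price for chains and for pairs on trees (Section 4.3). In a chain where each variable depends on the previous $w$, sources of size $w+1$ identify everything, yet the price is unbounded until the size reaches $2w$.

Next, we allow unequal costs and hidden variables (Section 5). Finally, we exhibit an unbounded loss for the average treatment effect (ATE) in an ordinary scalar linear model with at most three parents per variable (Section 6).

## 2 Related Work

Several works allocate a budget across given data sources [12, 13, 15]. Split questionnaire designs assign subsets of items to respondents [17], and their efficiency has been studied in specific models [5]. For causal graphs, [11] characterize the variables that can be discarded without loss of efficiency, and [20] find efficient adjustment sets of minimum cost. Queries to small subsets of variables are also used to learn the structure of Markov random fields [6, 14]. We compare two collections of sources, uniformly over the models and targets on a known graph.

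The closest results concern subadditivity. Daskalakis and Pan [7] bound the squared Hellinger distance between two Bayesian networks by a sum over families, and [8] treat further divergences. The version for Fisher information bounds our price by a quantity that grows linearly with the number of variables. We know of no better earlier bound, and of no lower bound beyond failure of identification. Our Lemma 1 applies their idea to marginals. Our main contributions are a converse for every graph and sharp bounds that do not depend on the number of variables. Treewidth is known to govern the *computational* cost of inference [3], whereas our lower bounds are statistical.

We borrow several tools. The lower bound adapts linear secret sharing, with one share per path [16] and masks that telescope as in the Benaloh–Rudich scheme (see [1]). We uncross cuts as in submodular partitioning [4]. Our rounding step is in the spirit of sampling arguments for geometric set cover [21]. The treewidth bounds use protrusion decompositions [2, 9] and well-linked sets [18, 19].

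## 3 Preliminaries

Let $G$ be a directed acyclic graph (DAG) on a finite set $\mathbf V$. Each vertex $v$ carries a variable $X_v$, which may be vector-valued. The *family* of $v$ is $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$, and $\mathrm{fa}(R)=\bigcup_{v\in R}\mathrm{fa}(v)$. The set $\mathrm{An}(S)$ consists of $S$ and its ancestors. The *moral graph* $H_S$ is the undirected graph on $\mathrm{An}(S)$ obtained by making $\mathrm{fa}(v)$ a clique for each $v\in\mathrm{An}(S)$. The *treewidth* of $G$ is that of $H_{\mathbf V}$. Paths may consist of a single vertex.

**Assumption 1 (Regular model).** A model on $G$ is a collection of positive densities $p_\theta(x)=\prod_v p_\theta(x_v\mid x_{\mathrm{pa}(v)})$ with respect to a product measure, with $\theta$ in an open subset of $\mathbb R^D$. The joint score has mean zero and finite variance. Each marginal density is differentiable in $\theta$, and its score is the conditional expectation of the joint score.

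Querying a nonempty *source* $A\subseteq\mathbf V$ returns an independent copy of $X_A$ at cost $c(A)$. Outside Section 5, $c(A)=|A|$ and $m$ is a positive integer. Let $I_A$ be the Fisher information of $X_A$ at $\theta$. For a differentiable target $f(\theta)$ and a collection $\psi$ of sources, the *oracle variance* is

$$
V_\psi=\inf_{\omega}\ \sup_{u\in\mathbb R^D}\left\{2u^\top\nabla f-u^\top M(\omega)u\right\},\qquad M(\omega)=\sum_{A\in\psi}\omega_A\frac{I_A}{c(A)}. \tag{1}
$$

Here $\omega$ ranges over budget shares, that is, probability vectors on $\psi$. The supremum equals $\nabla f^\top M(\omega)^{-1}\nabla f$ when the inverse exists. Thus $V_\psi$ is the cost-adjusted oracle variance of [12, Section 5] when each source contributes its score as a block of moment conditions. Under the conditions given there, the OMS policies attain it.

**Definition 1 (Price of small sources).** Let $V_m$ be the oracle variance for $\psi=\{A:c(A)\le m\}$, and let $V_{\mathrm{all}}$ be that for all sources. Define

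$$
\Gamma_m(G)=\sup\frac{V_m}{V_{\mathrm{all}}},
$$

where the supremum is over all models on $G$, parameters, and targets with $0<V_{\mathrm{all}}<\infty$.

Equivalently, $\Gamma_m(G)$ is the factor by which the budget must grow, in the worst case, to make up for the limit on source size.

**Example 1 (Chain with memory).** The graph $G_{w,d}$ has vertices $1,\dots,d$ and an edge $u\to v$ whenever $0<v-u\le w$. It describes a longitudinal study in which each measurement depends on the previous $w$. For $d>w$, its maximum in-degree and its treewidth both equal $w$.

## 4 The Price of Small Sources

In this section, we reduce $\Gamma_m(G)$ to a combinatorial quantity and then evaluate it. The proofs are in Appendix A.

### 4.1 A Graphical Characterization

Fix a nonempty source $S$ that we wish to replace by smaller ones.

**Definition 2 (Regions and covers).** A *region* is a set $R\subseteq\mathrm{An}(S)$. Its *boundary* is

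$$
\partial R=\mathrm{fa}(R)\cap\big(S\cup\mathrm{fa}(\mathrm{An}(S)\setminus R)\big).
$$

A region is *admissible* if $c(\partial R)\le m$. The *covering cost* $\tau_m(S)$ is the minimum of $\sum_R c(\partial R)$ over covers of $\mathrm{An}(S)$ by admissible regions. The *fractional covering cost* is

$$
\tau_m^*(S)=\min\Big\{\sum_{R\text{ admissible}}x_R\,c(\partial R)\ :\ x\ge0,\ \sum_{R\ni v}x_R\ge1\ \text{ for all }v\in\mathrm{An}(S)\Big\}.
$$

Both are infinite if no cover exists.

A region is a group of mechanisms, and its boundary consists of the variables through which they interact with $S$ and with the other mechanisms. Writing $y(R)=\sum_{v\in R}y_v$, linear programming duality gives

$$
\tau_m^*(S)=\sup\big\{y(\mathrm{An}(S))\ :\ y\ge0,\ y(R)\le c(\partial R)\ \text{ for all admissible }R\big\}. \tag{2}
$$

**Lemma 1 (Substitution).** For every partition $\mathcal P$ of $\mathrm{An}(S)$ into regions and every model on $G$,

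$$
I_S\preceq\sum_{P\in\mathcal P}I_{\partial P}.
$$

For example, in $G_{1,d}$ with $i<j<k$, the lemma gives $I_{\{i,j,k\}}\preceq I_{\{i,j\}}+I_{\{j,k\}}$, however far apart the three vertices are.

For the converse, let $R(A)$ be the set of $v\in\mathrm{An}(S)$ such that $A$ meets every path in $H_S$ from $\mathrm{fa}(v)$ to $S$.

**Lemma 2 (Hiding information).** For every $y:\mathrm{An}(S)\to[0,\infty)$ and $\epsilon>0$, there is a linear Gaussian model on $G$, with a scalar parameter entering linearly and only through the intercepts, such that

$$
I_S\ge y(\mathrm{An}(S))-\epsilon\qquad\text{and}\qquad I_A\le y(R(A))+\epsilon\quad\text{for all }A\subseteq\mathbf V.
$$

The construction places an independent signal at each mechanism. Each signal is masked so that $S$ can recover it, while a source that fails to separate the mechanism from $S$ learns almost nothing about it.

**Theorem 1 (Graphical characterization).** For every DAG $G$ and every $m\ge1$,

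$$
\max_S\frac{\tau_m^*(S)}{c(S)}\ \le\ \Gamma_m(G)\ \le\ \max_S\frac{\tau_m(S)}{c(S)}\ \le\ 2\ln(3m)\,\max_S\frac{\tau_m^*(S)}{c(S)}.
$$

The gap between the two ends does not depend on the graph. Hence, for each $m$, the theorem determines exactly which classes of graphs have a bounded price. It also recovers the identification threshold. If every family has at most $m$ vertices, then singletons are admissible and $\Gamma_m(G)<\infty$. Otherwise a largest family $S$ has no cover, and $\Gamma_m(G)=\infty$.

The upper bound replaces each query of $S$ by one query of each boundary in a partition. This replacement depends on the graph alone, so it requires no knowledge of $\theta$ or $f$.

**Remark (Adaptive policies).** Adaptivity cannot evade the lower bound. In the model of Lemma 2, $I_A$ does not depend on $\theta$. Take $f(\theta)=\theta$, and consider any policy that spends at most $B$ on sources of cost at most $m$. The score of its history is a sum of martingale differences, so its Fisher information is at most $B\max_{c(A)\le m}I_A/c(A)=B/V_m$. The van Trees inequality [10], with increasingly diffuse priors, gives $\sup_\theta B\,\mathbf E(\widehat\theta-\theta)^2\ge V_m$ for every estimator and every $B$.

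### 4.2 Treewidth Determines the Source Size

**Theorem 2 (Treewidth).** Let $G$ have treewidth $w\ge1$.

Case (a): If $m\ge2w$, then

$$
\Gamma_m(G)\le1+\frac{16w}{m-2w+1}.
$$

Case (b): If $G$ has $s_G$ sinks, then for every $m$,

$$
\Gamma_m(G)\ge\frac{w+1}{m+1+s_G}.
$$

Case (a) shows that sources of size $2w+\lceil16w/\epsilon\rceil$ lose at most a factor $1+\epsilon$. For fixed $w$ and $\epsilon$, an agent therefore needs to consider only polynomially many of the $2^{|\mathbf V|}$ subsets.

Case (b) applies to each individual graph. Suppose that every other variable is an ancestor of the outcome, so that $s_G=1$. Then

$$
\frac{w-3}{2}\ \le\ \min\{m:\Gamma_m(G)\le2\}\ \le\ 18w-1.
$$

For instance, an $n\times n$ grid directed towards one corner is identified by triples, but constant-factor efficiency requires sources of size $\Omega(n)$.

**Remark.** Some dependence on the sinks is needed. Take $n$ roots and give each pair its own common child. The treewidth is at least $n-1$. Yet the regions $\mathrm{An}(\{s\})$, for $s\in S$, show that $\Gamma_3\le3$.

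### 4.3 Exact Prices for Chains and Trees

**Theorem 3 (Exact prices).** Case (a): For every $w\ge1$,

$$
\sup_d\Gamma_m(G_{w,d})=\begin{cases}\dfrac{m}{m-2w+1}&\text{if }m\ge2w,\\[2mm] \infty&\text{if }m<2w.\end{cases}
$$

Case (b): The supremum of $\Gamma_2(G)$ over DAGs in which each vertex has at most one parent equals $4$.

Together, Theorems 2 and 3 show that the worst price over graphs of treewidth $w$ is infinite for $m<2w$. For $m\ge2w$, it lies between

$$
1+\frac{2w-1}{m-2w+1}\qquad\text{and}\qquad1+\frac{16w}{m-2w+1}.
$$

The threshold arises because a long stretch of the chain has $w$ inputs and $w$ outputs. A source that contains both ends measures the combined effect of the whole stretch. With one variable fewer, the agent may have to measure its mechanisms a few at a time.

## 5 Incorporating Costs and Hidden Variables

Measurements usually differ in price, and some variables, such as the confounder in an instrumental variable graph, cannot be measured at all. Let $\mathbf O\subseteq\mathbf V$ be the observable vertices, with costs $c_v\ge1$. Sources are now nonempty subsets of $\mathbf O$, with $c(A)=\sum_{v\in A}c_v$, and $m\ge1$ limits the spending per unit. We give each hidden vertex the nominal cost $m+1$, so that admissible boundaries are observable. Definitions 1 and 2 are otherwise unchanged.

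**Proposition 1 (General costs).** Theorem 1 holds in this setting, with $S$ ranging over the nonempty subsets of $\mathbf O$.

The proof in Appendix A.3 is written in this generality.

## 6 A Scalar Causal Model

The models in Lemma 2 use vector-valued variables. We now show that an unbounded loss also occurs for the ATE in a standard linear model.

Fix $m\ge4$. A treatment $X$ acts on an outcome $Y=Z_L$ through a chain of mediators, each affected by one of $m$ covariates:

$$
Z_t:=a_tZ_{t-1}+b_tX+\gamma_tW_{j(t)}+\varepsilon_t,\qquad t=1,\dots,L.
$$

Here $Z_0=0$, and $j(t)\in\{1,\dots,m\}$ is congruent to $t$ modulo $m$. The variables $X$, $W_j$, and $\varepsilon_t$ are independent centered scalar Gaussians. All coefficients and variances are unknown. The target is the ATE $\beta=\sum_tb_t\prod_{s>t}a_s$.

**Proposition 2 (Loss for the ATE).** For every $L$, there are parameter values at which

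$$
V_{\mathrm{all}}\le(m+2)L\qquad\text{and}\qquad L^2/m\le V_m<\infty.
$$

The proof is in Appendix B. Sources of four variables identify this model. Nevertheless, every mixture of sources of size at most $m$ is worse, by a factor of at least $L/(m(m+2))$, than regressing $Y$ on $X$ and the covariates.

## 7 Conclusion

We studied how much precision is lost when only a few variables can be observed on each unit. A covering problem on the causal graph characterizes the worst-case loss, and treewidth determines the source size at which it becomes small.

Our results assume a known graph and concern the worst case, so a particular model may lose much less. We do not know whether the factor $\ln(3m)$ in Theorem 1 can be removed, and we have not optimized the constant 16 in Theorem 2. It also remains open to characterize the price when all variables are binary or scalar Gaussian. The upper bounds still apply there, but the thresholds may be lower.

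## Appendix A: Omitted Proofs for Section 4

We fix a topological order of $G$. We write $A_{<s}$ and $A_{\le s}$ for the elements of $A$ that precede $s$, strictly and weakly.

### A.1 Proof of Lemma 1 (Substitution)

By Assumption 1, for $s\notin A$, the conditional score $\nabla\log p_\theta(x_s\mid x_A)$ is orthogonal to the score of $X_A$. Its covariance is therefore $I_{A\cup\{s\}}-I_A\succeq0$.

Let $U=\bigcup_{P\in\mathcal P}\partial P$. Then $S\subseteq U$. Moreover, $U\cap\mathrm{fa}(P)=\partial P$ for each $P$, because a vertex of $\mathrm{fa}(P)$ on the boundary of another part belongs to $\mathrm{fa}(\mathrm{An}(S)\setminus P)$.

Fix $P$ and $s\in U\cap P$. The set $N=\mathrm{An}(S)_{\le s}$ contains the parents of all its elements, so

$$
p_\theta(x_N)=\prod_{v\in N\cap P}p_\theta(x_v\mid x_{\mathrm{pa}(v)})\ \cdot\prod_{v\in N\setminus P}p_\theta(x_v\mid x_{\mathrm{pa}(v)}).
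$$

Any variable that appears in both products lies in $\partial P\subseteq U$. We can thus integrate out $N\setminus U$ separately in the two products. The first becomes a function of $x_{(\partial P)_{\le s}}$. The second does not involve $x_s$, since $s\in P$ and $s$ is last in $N$. Hence, for every $\theta$,

$$
p_\theta(x_s\mid x_{U_{<s}})=p_\theta(x_s\mid x_{(\partial P)_{<s}}).
$$

The two conditional scores therefore have the same covariance, and

$$
I_S\preceq I_U=\sum_{P}\sum_{s\in U\cap P}\big(I_{(\partial P)_{\le s}}-I_{(\partial P)_{<s}}\big)\preceq\sum_P\sum_{s\in\partial P}\big(I_{(\partial P)_{\le s}}-I_{(\partial P)_{<s}}\big)=\sum_PI_{\partial P}.\qquad\blacksquare
$$

### A.2 Proof of Lemma 2 (Hiding information)

**Construction.** Fix $\delta>0$. Each $X_v$ is a list of real coordinates, starting with one independent standard Gaussian. All noise terms below are independent.

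A vertex $z\in\mathrm{An}(S)$ *publishes* an expression as follows. We give $z$ a coordinate equal to the expression plus $\mathcal N(0,\delta^2)$ noise. Along a fixed directed path from $z$ to $S$, we give each later vertex a copy of the preceding coordinate plus new $\mathcal N(0,\delta^2)$ noise.

For each $v\in\mathrm{An}(S)$, we create a separate block of coordinates.

1. For every path $\pi=(u_0,\dots,u_\ell)$ in $H_S$ from $\mathrm{fa}(v)$ to $S$, give each $u_i$ a *mask* coordinate $r_{\pi,i}\sim\mathcal N(0,\delta^{-2})$.
2. For each such $\pi$ and $1\le i\le\ell$, choose $z\in\mathrm{An}(S)$ with $u_{i-1},u_i\in\mathrm{fa}(z)$. The vertex $z$ publishes $r_{\pi,i-1}-r_{\pi,i}$.
3. The vertex $v$ publishes $\xi_v+\sum_\pi r_{\pi,0}$. Here $\xi_v\sim\mathcal N(\theta\sqrt{y_v},1)$ is a noise term of $v$ that is not itself recorded as a coordinate.

Each coordinate is a linear function of earlier coordinates in its family, plus its own nondegenerate noise. This is therefore a regular linear Gaussian model on $G$. The blocks are independent, so their information adds.

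**Information in $S$.** The source $S$ contains every final mask $r_{\pi,\ell}$ and a noisy copy of every published expression. Telescoping recovers each $r_{\pi,0}$, and then $\xi_v$, up to independent centered Gaussian noise of variance $O(\delta^2)$. Thus $I_S\ge y(\mathrm{An}(S))/(1+O(\delta^2))$.

**Information in $A$.** The block of $v$ depends on $\theta$ only through $\xi_v$, so it contributes at most $y_v$.

If $v\notin R(A)$, some path $\pi$ in its block avoids $A$. Modify the block by giving $\xi_v$ mean zero and giving every mask $r_{\pi,i}$ of this path mean $\theta\sqrt{y_v}$. All covariances are unchanged, and so are the means of all published expressions. The only coordinates whose means change are these masks, which $A$ does not contain. Hence the law of $X_A$ is unchanged for every $\theta$. The noise terms of the modified block carry information at most $|\mathbf V|y_v\delta^2$, which bounds the contribution of this block to $I_A$.

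Summing over blocks gives $I_A\le y(R(A))+O(\delta^2)$. It remains to take $\delta$ small. $\blacksquare$

### A.3 Proof of Theorem 1 (Graphical characterization) and Proposition 1

**Lemma 3 (Boundaries and separators).** (i) The boundary $\partial R$ meets every path in $H_S$ from $\mathrm{fa}(R)$ to $S$. (ii) For every $A$, we have $\partial R(A)\subseteq A$.

*Proof.* (i) If the path stays in $\mathrm{fa}(R)$, its endpoint lies in $\partial R$. Otherwise it steps from some $u\in\mathrm{fa}(R)$ to some $u'\notin\mathrm{fa}(R)$. These vertices share a family $\mathrm{fa}(z)$ with $z\in\mathrm{An}(S)\setminus R$, so $u\in\partial R$.

(ii) Suppose that $u\in\partial R(A)\setminus A$. Then $u\in\mathrm{fa}(v)$ for some $v\in R(A)$, so every path from $u$ to $S$ meets $A$. In particular $u\notin S$, and so $u\in\mathrm{fa}(v')$ for some $v'\in\mathrm{An}(S)\setminus R(A)$. Some path from $\mathrm{fa}(v')$ to $S$ avoids $A$, and its first vertex is equal or adjacent to $u$. This is a contradiction. $\blacksquare$

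**Lemma 4 (Uncrossing).** If $\tau_m(S)$ is finite, it is attained by a partition.

*Proof.* For $u\in\mathrm{An}(S)$, let $E_u=\{v\in\mathrm{An}(S):u\in\mathrm{fa}(v)\}$. If $u\in S$, add to $E_u$ a symbol that belongs to no region. Then $u\in\partial R$ exactly when $R$ *splits* $E_u$, meaning that it contains some but not all of its elements.

If both $R\setminus R'$ and $R'\setminus R$ split $E_u$, then so do both $R$ and $R'$. If one of the two differences splits $E_u$, then so does at least one of $R$ and $R'$. Summing with weights $c_u$ gives

$$
c(\partial(R\setminus R'))+c(\partial(R'\setminus R))\le c(\partial R)+c(\partial R').
$$

Thus, when two regions of a cover overlap, we can remove the overlap from one of them without increasing its boundary cost. This preserves coverage and admissibility. It also reduces the total size of the regions, so the process ends in a partition. $\blacksquare$

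**Lemma 5 (Rounding).** We have $\tau_m(S)\le2\ln(3m)\,\tau_m^*(S)$.

*Proof.* Write $\tau$ and $\tau^*$ for the two costs. We may assume that $\tau^*<\infty$, in which case $\tau<\infty$. Let $x$ be an optimal fractional cover, let $\mathcal P$ be an optimal partition, and set $t=\ln(3m)$.

Sample each admissible region $R$ independently with probability $1-e^{-tx_R}\le tx_R$. The expected cost of the sample is at most $t\tau^*$. Each vertex is left uncovered with probability at most $e^{-t}$.

Call a vertex a *witness* if it is uncovered and lies on the boundary of a part of $\mathcal P$ or of a sampled region. Since $|\partial P|\le c(\partial P)$, the expected number of witnesses of the first kind is at most $e^{-t}\tau$. A witness on the boundary of a sampled region $R$ must lie outside $R$. For $u\notin R$, the events that $R$ is sampled and that $u$ is uncovered are independent. The expected number of witnesses of the second kind is therefore at most $e^{-t}t\tau^*$.

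We claim that every part $P$ with an uncovered vertex contains a witness. Let $u$ be its last uncovered vertex. If $u\in\partial P$, we are done. Otherwise $u\notin S$, so $u$ has a child $z\in\mathrm{An}(S)$, and $z\in P$ because $u\notin\partial P$. By the choice of $u$, some sampled region $R$ contains $z$. Then $u\in\mathrm{fa}(R)\setminus R\subseteq\partial R$, which proves the claim.

The sampled regions and the parts containing witnesses thus form a cover. The parts are disjoint and each costs at most $m$. Taking expectations,

$$
\tau\le t\tau^*+me^{-t}(\tau+t\tau^*)=\tfrac43t\tau^*+\tfrac13\tau.
$$

Hence $\tau\le2t\tau^*$. $\blacksquare$

Lemma 5 is the last inequality of the theorem. We now prove the other two.

**Upper bound.** Suppose that $\gamma=\max_S\tau_m(S)/c(S)$ is finite, and choose an optimal partition $\mathcal P_S$ for each $S$. Let $\omega$ be any vector of budget shares over all sources. For each $S$ and $P\in\mathcal P_S$, assign the share $\omega_Sc(\partial P)/(\gamma c(S))$ to the source $\partial P$, where the boundary is taken relative to $S$. These shares sum to at most one. Spend the remainder on any source of cost at most $m$. By Lemma 1, the resulting allocation $\omega'$ satisfies

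$$
M(\omega')\succeq\sum_S\frac{\omega_S}{\gamma c(S)}\sum_{P\in\mathcal P_S}I_{\partial P}\succeq\frac{M(\omega)}{\gamma}.
$$

By (1), $V_m\le\gamma V_{\mathrm{all}}$.

**Lower bound.** Let $y\neq0$ be feasible in (2). Use the model of Lemma 2, with small $\epsilon$ and $f(\theta)=\theta$. If $c(A)\le m$, Lemma 3(ii) shows that $R(A)$ is admissible and that

$$
I_A\le c(\partial R(A))+\epsilon\le(1+\epsilon)c(A).
$$

Therefore $V_m\ge1/(1+\epsilon)$. Spending the whole budget on $S$ gives $V_{\mathrm{all}}\le c(S)/(y(\mathrm{An}(S))-\epsilon)$. Letting $\epsilon\to0$ and taking the supremum over $y$ gives $\Gamma_m(G)\ge\tau_m^*(S)/c(S)$. $\blacksquare$

### A.4 Proof of Theorem 2 (Treewidth)

**Case (a).** Set $q=m-2w+1\ge1$ and fix $S$. If $|S|<q$, the single region $\mathrm{An}(S)$ is admissible and costs $|S|$. Assume from now on that $|S|\ge q$.

Take a rooted tree decomposition of $H_{\mathbf V}$ with bags of size at most $w+1$. After contracting any tree edge where one bag contains the other, adjacent bags share at most $w$ vertices. Assign each $v\in\mathrm{An}(S)$ to a node whose bag contains the clique $\mathrm{fa}(v)$.

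For a set $N$ of nodes, let $R_N$ be the set of vertices assigned to $N$, and let $n(N)=|S\cap R_N|$. The bags containing any given vertex form a subtree, so

$$
\partial R_N\ \subseteq\ (S\cap R_N)\ \cup\bigcup_{\substack{\text{tree edges }ab\\ a\in N,\ b\notin N}}\big(\mathrm{bag}(a)\cap\mathrm{bag}(b)\big). \tag{3}
$$

Process the nodes from the leaves upwards. At each node, let $N$ consist of that node and all nodes reachable downwards from it through unmarked nodes, excluding marked ones. Mark the node if $n(N)\ge q$. The sets $N$ belonging to marked nodes are disjoint, so between $1$ and $|S|/q$ nodes are marked. Every component $K$ of unmarked nodes has $n(K)\le q-1$.

Next, mark all lowest common ancestors of marked nodes. The number of marks is now $J\le2|S|/q$. Every unmarked component has at most one marked neighbor above it and at most one below it. We partition the nodes into three types of sets.

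1. Each component with a marked neighbor below it forms one set. There are at most $J$ such sets.
2. Each marked node $a$ forms one set together with the remaining components $K$ that hang from $a$ and have $n(K)=0$. There are $J$ such sets.
3. The other components hanging from $a$ are merged into groups with $n\le q-1$, until no two groups can be merged. At each $a$, all groups but at most one have $n\ge q/2$. There are at most $J+2|S|/q$ groups in total.

By (3), a set $N$ of the first type has $|\partial R_N|\le2w+n(N)\le m$. For the second type, $\partial R_N\subseteq\mathrm{bag}(a)$, which has size at most $w+1\le2w$. For the third type, $|\partial R_N|\le w+1+n(N)\le m$.

We have obtained at most $3J+2|S|/q\le8|S|/q$ admissible regions, each costing at most $2w+n(N)$. Thus $\tau_m(S)\le|S|+16w|S|/q$, and Theorem 1 gives the result.

**Case (b).** A *bramble* is a collection of connected vertex sets, any two of which intersect or are joined by an edge. By Seymour and Thomas [19], a graph of treewidth $w$ has a bramble whose smallest hitting set has size $w+1$. Let $T$ be such a hitting set in $H_{\mathbf V}$.

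We recall why $T$ is well linked [18]: if $A$ meets every path between $T_1\subseteq T$ and $T_2\subseteq T$, then

$$
|A|\ge\min(|T_1|,|T_2|). \tag{4}
$$

Suppose not. Then some members of the bramble avoid $A$, and they all lie in one component of $H_{\mathbf V}-A$. This component is disjoint from $T_i$ for some $i\in\{1,2\}$. Hence $A\cup(T\setminus T_i)$ is a smaller hitting set, which is a contradiction.

Choose $S_0\subseteq T$ of size $\min(m+1,w+1)$, and let $S$ consist of $S_0$ and all sinks. Then $\mathrm{An}(S)=\mathbf V$. For an admissible region $R$, Lemma 3(i) and (4) give

$$
|\partial R|\ge\min(|R\cap T|,|S_0|).
$$

Either $S_0=T$ or $|S_0|>m\ge|\partial R|$. In both cases $|R\cap T|\le|\partial R|$. The indicator of $T$ is therefore feasible in (2), so $\tau_m^*(S)\ge w+1$. Since $|S|\le m+1+s_G$, Theorem 1 gives the result. $\blacksquare$

### A.5 Proof of Theorem 3 (Exact prices)

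**Case (a), upper bound.** Let $q=m-2w+1\ge1$. Cut $\mathrm{An}(S)=\{1,\dots,\max S\}$ after every $q$-th element of $S$. This gives $J=\lceil|S|/q\rceil$ intervals $(a,b]$, each with $b\in S$.

The boundary of $(a,b]$ consists of at most $q$ elements of $S$, at most $w$ vertices in $(a-w,a]$, and at most $w-1$ further vertices in $(b-w,b)$. Each interval is thus admissible. The first interval needs no vertices of the second kind, and the last needs none of the third kind. Therefore

$$
\tau_m(S)\le|S|+(J-1)(2w-1)\le|S|\,\frac mq.
$$

**Case (a), lower bound.** Now let $q=\max(m-2w+1,0)$. Take $L\ge w$, $n>2m+4$, and $d=nL$. Set

$$
S=\{L,2L,\dots,nL\},\qquad Z=\big((m+2)L,\ d-(m+2)L\big].
$$

Let $R$ be admissible and write $A=\partial R$. Let $K_1,\dots,K_j$ be the components of $H_S-A$ that meet $R\cap Z$. By Lemma 3(i), none of them meets $S$.

The *span* of $K_i$ is the smallest interval containing it. Every vertex of the span belongs to $K_i$ or is adjacent to it, and so lies in $K_i\cup A$. In particular, the spans are disjoint. Let $t_i$ be the number of elements of $S$ in the $i$-th span. These elements all lie in $A$, and the span has at most $(t_i+1)L\le(m+1)L$ vertices.

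Since each span meets $Z$, the $w$ vertices immediately before it and the $w$ vertices immediately after it exist. They are adjacent to $K_i$, so they lie in $A$. For $j\ge1$, counting those before each span and those after the last span gives

$$
|A|\ge(j+1)w+\sum_it_i\ge2w-1+\sum_i(t_i+1).
$$

Consequently, for every $j\ge0$,

$$
|R\cap Z|\le|A|+L\max(|A|-2w+1,0)\le|A|\,(1+Lq/m),
$$

where the last step uses $|A|\le m$. The weights $y=\mathbf 1_Z/(1+Lq/m)$ are therefore feasible in (2). By Theorem 1,

$$
\Gamma_m(G_{w,d})\ge\frac{n-2m-4}{n}\cdot\frac{L}{1+Lq/m}.
$$

As $n,L\to\infty$, this tends to $m/q$ if $q>0$, and to infinity if $q=0$.

**Case (b), upper bound.** Let $U$ consist of $S$ and the vertices with at least two children in $\mathrm{An}(S)$. All sinks of the forest $\mathrm{An}(S)$ lie in $S$, so $|U|<2|S|$. Every other vertex of $\mathrm{An}(S)$ has exactly one child in $\mathrm{An}(S)$.

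Group the vertices by the first element of $U$ reached by following children, starting from the vertex itself. Each group is a directed path. Its boundary contains at most its last vertex and the parent of its first vertex. Hence $\tau_2(S)\le2|U|<4|S|$.

**Case (b), lower bound.** Take a complete binary tree with $n\ge4$ leaves, directed away from the root, and let $S$ be the set of leaves. Put $y_v=2$ on the $2n-4$ vertices of depth at least two, and $y_v=0$ elsewhere.

Let $R$ be admissible with $y(R)>0$. The edges joining vertices of $R$ to their parents form a nonempty forest $F$. A vertex of $F$ belongs to $\partial R$ if it lies in $S$ or is incident to a tree edge outside $F$. In particular, every vertex of degree one in $F$ belongs to $\partial R$.

Since $|\partial R|\le2$, the forest $F$ is a path whose interior vertices have degree two in the whole tree. Only the root has degree two, and its children have weight zero. So $F$ is a single edge, and $y(R)=2=|\partial R|$. Thus $y$ is feasible in (2), and $\Gamma_2\ge4-8/n$. $\blacksquare$

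## Appendix B: Proof of Proposition 2 (Loss for the ATE)

Set $a_t=1$, $\mathrm{Var}(X)=\mathrm{Var}(\varepsilon_t)=1$, and $\mathrm{Var}(W_j)=\sigma^2$. Choose $\gamma_1,\dots,\gamma_L$ algebraically independent over $\mathbb Q$. The $b_t$ are arbitrary.

**The unrestricted oracle.** Let $S=\{X,Y,W_1,\dots,W_m\}$. Given $(X,W)$, the outcome follows a Gaussian regression with coefficient $\beta$ on $X$ and residual variance $L$. Since $X$ is independent of $W$, we have $u^\top I_Su\ge(u^\top\nabla\beta)^2/L$ for every $u$. By (1), $V_{\mathrm{all}}\le(m+2)L$. Every family has at most four vertices, so $V_m<\infty$ by Theorem 1.

**Small sources.** Let $u$ be the direction that increases every $b_t$ at unit rate, so that $u^\top\nabla\beta=L$. We show that, for large $\sigma$,

$$
u^\top I_Au\le|A|^2\qquad\text{whenever }|A|\le m. \tag{5}
$$

This gives $u^\top M(\omega)u\le m$ for every allocation over small sources. Optimizing over multiples of $u$ in (1) then yields $V_m\ge L^2/m$.

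To prove (5), reveal $X$ in addition to $A$. Replace the observed $Z_t$ by their successive increments, starting from $Z_0=0$. These increments are sums of $b_tX+\gamma_tW_{j(t)}+\varepsilon_t$ over disjoint intervals $J_i$. A linear combination of the increments and the observed covariates has the form

$$
\sum_t\lambda_t(b_tX+\varepsilon_t)+\ell^\top W,
$$

where $\lambda$ is constant on each $J_i$ and zero elsewhere. Call $\ell\in\mathbb R^m$ its *loading*. Conditionally on $X$, the direction $u$ shifts a Gaussian mean. Since $\mathbf E X^2=1$,

$$
u^\top I_Au\le\max\frac{(\sum_t\lambda_t)^2}{\sum_t\lambda_t^2+\sigma^2\|\ell\|^2}, \tag{6}
$$

where the maximum is over combinations with coefficient vector of unit norm. (If $A=\{X\}$, the information is zero.)

Consider a combination with $\ell=0$. If it gives the $i$-th increment a nonzero coefficient, then the loading of that increment belongs to a minimal linearly dependent set of at most $|A|$ loadings.

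The loading of the $i$-th increment has $\min(|J_i|,m)$ nonzero entries. Over all increments, these entries are sums of disjoint sets of the $\gamma_t$, so they are algebraically independent. The loadings of the covariates are coordinate vectors, which can be rescaled by further algebraically independent numbers without affecting linear dependence. Such vectors are linearly independent whenever they can be matched to distinct coordinates in their supports.

By Hall's theorem, a dependent set therefore has a subset supported on fewer coordinates than its size. That subset is itself dependent, so in a minimal dependent set it is the whole set. It follows that $\min(|J_i|,m)\le|A|-1<m$, and hence $|J_i|\le|A|-1$. Thus $\lambda$ has at most $|A|(|A|-1)$ nonzero entries. By the Cauchy–Schwarz inequality,

$$
\Big(\sum_t\lambda_t\Big)^2\le|A|(|A|-1)\sum_t\lambda_t^2\qquad\text{whenever }\ell=0.
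$$

Finally, let $\sigma\to\infty$ and take any convergent subsequence of maximizers in (6). If the limit has $\ell\ne0$, the ratio tends to zero. If the limit has $\ell=0$, then it has $\lambda\ne0$, and the limit superior of the ratio is at most $|A|(|A|-1)<|A|^2$. There are finitely many sources, so (5) holds for all sufficiently large $\sigma$. $\blacksquare$
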